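# On the size of semidefinite relaxations of one-dimensional quadratic integral inequalities

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how large a semidefinite program must be to approximate, within distance ε, the feasible set of a homogeneous quadratic integral inequality on an interval. The parameters range over the unit ball, and any number of auxiliary variables is allowed. In the worst case, the answer is decided by the degree of the coefficients as polynomials in the independent variable. We exhibit one inequality, with coefficients of degree two and 754 dependent variables, for which every such program has size at least $c\,\varepsilon^{-1/750}$. No hierarchy of polynomially growing size can therefore converge to its feasible set faster than algebraically. Degree two is the least for which this can happen: every strictly feasible inequality has inner approximations of size $O(\log(1/\varepsilon))$ if its coefficients are constant, and $O(\log^3(1/\varepsilon))$ if they are affine.**

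## I. INTRODUCTION

Stability criteria for partial differential equations commonly require a quadratic integral functional to be nonnegative. On an interval, the search for the best parameters in a bounded range is a problem of the form

$$\min_{\gamma\in T}\ c^T\gamma,\qquad T:=\{\gamma\in\mathbb R^s:\ |\gamma|\le1,\ \ \mathcal F\{u;\gamma\}\ge0\ \ \forall u\in H\},\tag{1}$$

where

$$\mathcal F\{u;\gamma\}:=\int_{-1}^1(\mathcal D^ku)^TF(x;\gamma)\,\mathcal D^ku\,\mathrm dx.\tag{2}$$

Here $k\ge1$, and $\mathcal D^ku$ lists $u:[-1,1]\to\mathbb R^q$ and its first $k$ derivatives. The symmetric matrix $F$ is affine in $\gamma$ and polynomial of degree at most $d$ in $x$. Its diagonal block corresponding to $u^{(k)}$ is denoted by $S(x;\gamma)$. The space $H$ consists of all $u\in W^{k,2}$ whose boundary data $(\mathcal D^{k-1}u(-1),\mathcal D^{k-1}u(1))$ lie in a given subspace $\mathcal V$. We call (1) *strictly feasible* if, for some $\gamma^\circ\in T$ and $\mu>0$,

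$$\mathcal F\{u;\gamma^\circ\}\ge\mu\|\mathcal D^ku\|_2^2\qquad\forall u\in H.\tag{3}$$

Fantuzzi and Wynn [1] used Legendre expansions to describe subsets of $T$ by linear matrix inequalities (LMIs), assuming that $S$ does not depend on $x$. (Their smoother test functions are dense in a space of our type, so they define the same feasible set.) The resulting semidefinite programs (SDPs) converge very quickly in their examples. The method was extended in [2], and other relaxations use sums of squares (SOS) [3], [4] or partial integral operators [5]. One may hope that some refinement always reaches accuracy $\varepsilon$ with size polynomial in $\log(1/\varepsilon)$. We determine the degrees $d$ for which this is true.

To cover all such refinements, we say that a set has an *SDP description of size $r$* if it equals

$$T'=\{\gamma:\ L(\gamma,\nu)\succeq0\ \text{ for some }\nu\},\tag{4}$$

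where $L$ is an affine map into the symmetric $r\times r$ matrices. The vector $\nu$ may have any length, and several LMIs are combined as diagonal blocks. Let $\sigma(\varepsilon)$ be the least size of a set $T'$ within Hausdorff distance $\varepsilon$ of $T$. Equivalently, replacing $T$ by $T'$ must change the value of (1) by at most $\varepsilon$ for every unit vector $c$.

Our main result, Theorem 1, gives a strictly feasible problem with $k=1$, $d=2$, $q=754$ and $x$-independent $S$ for which $\sigma(\varepsilon)$ is at least a constant times $\varepsilon^{-1/750}$. This problem belongs to the class treated in [1]. Theorem 2 shows that every strictly feasible problem satisfies

$$\sigma(\varepsilon)=\begin{cases}O(\log(1/\varepsilon))&\text{if }d=0,\\ O(\log^3(1/\varepsilon))&\text{if }d=1,\\ O(1/\varepsilon)&\text{if }d\ge2.\end{cases}\tag{5}$$

The last line is a routine finite-element estimate. We include it to show that the worst-case growth for $d\ge2$ is polynomial.

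We know of no earlier lower bound for arbitrary SDP approximations of a one-dimensional integral inequality. Like other bounds on SDP size, ours starts from the factorization theorem of Gouveia, Parrilo and Thomas [6]. Scheiderer [7] ruled out exact SDP descriptions of certain sets by finding a local SOS obstruction at a generic point, and Fawzi [8] did so for separable states. We borrow this idea. Quantitative bounds were obtained in [9]–[12], where the factors are approximated by polynomials or smoothed by noise, and our proof also has a smoothing step. Those bounds grow with the dimension of the set, but do not grow as $\varepsilon\to0$ for a fixed set.

The difficulty specific to (2) is that its symbol has only two variables, position and frequency. Our smoothing needs many variables, so it acts only on the amplitude of $u$. We need an obstruction that survives arbitrary dependence on position and frequency. We build one from the quaternionic unimodular row of Ojanguren and Sridharan [13].

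*Notation.* We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_2$ for the $L^2$ norm, $\mathbb B^n$ for the closed unit ball of $\mathbb R^n$, and $\operatorname{avg}$ for a uniform average. The value of the quadratic form with matrix $X$ at the vector $(y,y')$ is $X[y,y']$. The relation $f\lesssim g$ means that $f\le Kg$ for a constant $K$. Such constants are absolute in Section III and may depend on the problem in Section IV. The quaternions are $\mathbb H\cong\mathbb R^4$, with anticommuting units $\mathsf i,\mathsf j$, and ${}^*$ denotes the conjugate transpose.

## II. MOTIVATING EXAMPLE

Take the damped Kuramoto–Sivashinsky equation

$$u_t+u+2\gamma_2\pi^{-2}u_{xx}+\gamma_1\pi^{-4}u_{xxxx}+uu_x=0\tag{6}$$

with periodic boundary conditions on $[-1,1]$. Its energy stability condition is

$$\int_{-1}^1\big[\gamma_1\pi^{-4}(u'')^2-2\gamma_2\pi^{-2}(u')^2+u^2\big]\mathrm dx\ge0,\tag{7}$$

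which is strictly feasible at $\gamma=(1,0)$. By Fourier expansion, (7) is equivalent to

$$g_n(\gamma):=\gamma_1-2n^{-2}\gamma_2+n^{-4}\ge0,\qquad n=1,2,\dots\tag{8}$$

In the half-plane $\gamma_2\ge0$, the relaxation of [1] with $N$ Legendre modes in total is an LMI of size $O(N)$ in $\gamma$ alone. Such an LMI cannot converge quickly. Let $T'$ be a convex set within a small distance $\varepsilon$ of $T$, whose part in this half-plane is $\{L(\gamma)\succeq0\}$ with $L$ of size $r$. Along the parabola $\gamma(t)=(t^2-6\varepsilon,t)$ we have

$$g_n(\gamma(t))=(t-n^{-2})^2-6\varepsilon.$$

Since $|\nabla g_n|<3$, the point $\gamma(n^{-2})$ lies outside $T'$. Let $t_n$ be the midpoint of $(n+1)^{-2}$ and $n^{-2}$. If $n\ge2$ and $(n+1)^{-6}\ge12\varepsilon$, then $g_j(\gamma(t_n))\ge6\varepsilon$ for all $j$. Thus $T$ contains the disc of radius $2\varepsilon$ about $\gamma(t_n)$, and this point is interior to $T'$.

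After its common kernel is removed, $L$ is definite in the interior of its feasible set and singular on the boundary. The nonzero polynomial $\det L(\gamma(t))$, of degree at most $2r$, therefore vanishes between $t_n$ and $n^{-2}$ for each such $n$. Hence $2r\ge(12\varepsilon)^{-1/6}-3$.

The Hausdorff error of the Legendre relaxation of (7) is consequently at least of order $N^{-6}$. Section IV shows that auxiliary variables make the error exponentially small in the size. We first show that this remedy can fail when the coefficients are quadratic in $x$.

## III. A LOWER BOUND FOR QUADRATIC COEFFICIENTS

Let $m=376$ and $q=2(m+1)=754$. Impose $u(\pm1)=0$, and consider

$$\mathcal F\{u;\gamma\}=\int_{-1}^1\Big[u'^TSu'+u'^T(F_1+xF_2)u+u^T(F_3+xF_4+x^2F_5)u\Big]\mathrm dx,\tag{9}$$

where $\gamma$ lists the entries of the constant $q\times q$ matrices $S,F_1,\dots,F_5$. Condition (3) holds when $S$ and $F_3$ are small positive multiples of the identity and the other matrices vanish.

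### A. A quaternionic form

For $\delta>0$, $z\in\mathbb R^2$ and $\beta\in\mathbb H^2\cong\mathbb R^8$, define

$$a_\delta(z):=\begin{bmatrix}z_1+\delta\mathsf i\\ z_2+\delta\mathsf j\end{bmatrix},\qquad Q_\delta(z,\beta):=|a_\delta(z)|^2|\beta|^2-|a_\delta(z)^*\beta|^2.\tag{10}$$

The vector $a_1$ comes from [13]; see [14] for related quadratic spaces and [15] for the failure of SOS identities for quaternionic Cauchy–Schwarz forms.

The function $Q_\delta$ is a nonzero quadratic form in $\beta$, with coefficients of degree at most two in $z$. It is nonnegative by the Cauchy–Schwarz inequality, and

$$Q_\delta(z,a_\delta(z)\zeta)=0\quad\forall\zeta\in\mathbb H,\qquad Q_\delta(\delta z,\delta^2\beta)=\delta^6Q_1(z,\beta).\tag{11}$$

The next lemma says that no nonzero function that is affine in $z$ and linear in $\beta$ shares these zeros. From now on, averages over $z$ are taken on $[-1,1]^2$, and averages over $\zeta$ and $\beta$ on unit balls.

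*Lemma 1 (Rigidity):* Let $W(z)=W_0+z_1W_1+z_2W_2$, where the maps $W_i:\mathbb H^2\to\mathbb R^n$ are real-linear. Then, with a constant independent of $n$,

$$|W_0|^2+|W_1|^2+|W_2|^2\lesssim\operatorname*{avg}_{z,\zeta}\big|W(z)\big(a_1(z)\zeta\big)\big|^2.\tag{12}$$

*Proof:* See Appendix I. □

### B. From an SDP to a factorization

Let $\Omega=[-\frac12,\frac12]^2$. A point $p\in\Omega$ will specify the position and scaled frequency of a wave packet, and $v\in\mathbb B^m$ its amplitude. Below, $P$ denotes a real symmetric $(m+1)\times(m+1)$ matrix polynomial of degree at most two on $\mathbb R^2$, and $|P|$ is the norm of its coefficients.

*Lemma 2 (Wave Packets):* For $0<h<1/4$ there are a linear map $P\mapsto\gamma_P$ and functions $u_{p,v}\in H$, indexed by $\Omega\times\mathbb B^m$, with the following properties.

1) $|\gamma_P|\lesssim|P|$. If $P\succeq0$ on $\mathbb R^2$, then $\mathcal F\{\cdot\,;\gamma_P\}\ge0$ on $H$.
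2) $\big|\mathcal F\{u_{p,v};\gamma_P\}-P(p)[1,v]\big|\lesssim h|P|$.
3) $|\mathcal F\{u_{p,v};\gamma\}|\lesssim h^{-2}|\gamma|$ for all $\gamma$.

*Proof:* See Appendix II. □

We also need the factorization theorem of [6], with a normalization in the manner of [16].

*Lemma 3 (Factorization):* Let $T'\neq\emptyset$ have an SDP description of size $r$, and let $f_1,\dots,f_n$ be affine functions that are nonnegative on $T'$. There are positive semidefinite matrices $B_1,\dots,B_n$ and $A_\gamma$, $\gamma\in T'$, of order $R=r+1$, such that

$$f_j(\gamma)=\operatorname{tr}(A_\gamma B_j),\qquad\operatorname{tr}B_j\le1,\qquad\operatorname{tr}A_\gamma\le R\max_jf_j(\gamma).$$

*Proof:* See Appendix III. □

Suppose now that $T'$ has size $r$ and is within distance $\varepsilon$ of $T$, with $\varepsilon$ sufficiently small. Set

$$R=r+1,\qquad\delta=\varepsilon^{1/30},\qquad h=\eta=\varepsilon^{1/3}=\delta^{10}.\tag{13}$$

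Let $\mathcal U$ be the set of $8\times m$ matrices with orthonormal rows. Write the points of $Y:=[-2,2]^{10}$ as $y=(p_0,b_0)\in\mathbb R^2\times\mathbb H^2$. For $U\in\mathcal U$ and $y\in Y$, define $P=P_{U,y}$ by

$$P(p)[v_0,v]=Q_\delta(p-p_0,\,Uv-v_0b_0).$$

Then $P\succeq0$ on $\mathbb R^2$ and $|P|\lesssim1$. By Lemma 2, for a large absolute constant $K$ we have $\gamma_P/K\in T$. Moreover, since $h^{-2}\varepsilon=\eta$, the affine functions

$$f_{p,v}(\gamma):=K\mathcal F\{u_{p,v};\gamma\}+K^2\eta$$

are nonnegative on $T'$. Choose $\gamma_{U,y}\in T'$ within $2\varepsilon$ of $\gamma_P/K$. Parts 2 and 3 of Lemma 2 give

$$f_{p,v}(\gamma_{U,y})=Q_\delta(p-p_0,Uv-b_0)+O(\eta).$$

Apply Lemma 3 with $(p,v)$ ranging over a finite $\eta$-net of $\Omega\times\mathbb B^m$. Interpolate the matrices $B_j$ by a continuous partition of unity subordinate to the balls of radius $2\eta$ about the net points. Since $Q_\delta$ is uniformly Lipschitz on the bounded sets involved, we obtain positive semidefinite $R\times R$ matrices with

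$$\begin{gathered}\operatorname{tr}\big(A(U,y)B(p,v)\big)=Q_\delta(p-p_0,Uv-b_0)+O(\eta),\\ \operatorname{tr}B(p,v)\le1,\qquad\operatorname{tr}A(U,y)\lesssim R.\end{gathered}\tag{14}$$

The function $B$ is continuous on $\Omega\times\mathbb B^m$. No regularity of $A$ will be needed.

### C. Size of the factorization

Extend $B$ by zero for $|v|>1$, and integrate it over the planes $Uv=b$:

$$C_U(p,b):=\int_{\ker U}B(p,U^Tb+v')\,\mathrm dv'.\tag{15}$$

This function is continuous and positive semidefinite, and $\operatorname{tr}C_U\lesssim1$. Integrating (14) gives

$$\operatorname{tr}\big(A(U,y)C_U(p,b)\big)=\omega(b)\big[Q_\delta(p-p_0,b-b_0)+O(\eta)\big],\tag{16}$$

where $\omega(b)$ is the volume of the section $\mathbb B^m\cap\{Uv=b\}$. We have $\omega\lesssim1$ everywhere and $\omega\gtrsim1$ for $|b|\le1/2$.

The next lemma is a form of the classical smoothing property of Radon transforms [17].

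*Lemma 4 (Smoothing):* Let $D=\lceil60\,\delta^{-1/18}\rceil$. There are $U\in\mathcal U$ and a continuous symmetric matrix function $\tilde C(p,b)$, polynomial of degree at most $D$ in $b$, such that

$$\int_\Omega\ \sup_{|b|\le10}|C_U(p,b)-\tilde C(p,b)|\,\mathrm dp\lesssim\eta.$$

*Proof:* See Appendix IV. □

The last ingredient compares the inverse of a positive matrix polynomial with a polynomial square near a typical point. It does not depend on the condition number.

*Lemma 5 (Local Squares):* Let $G$ be a symmetric $R\times R$ matrix polynomial of degree at most $D$ that is positive definite on $Y$. Let $Y_0=[-\frac18,\frac18]^{10}$ and $\rho=c_0R^{-3}D^{-2}$, where $c_0>0$ is a small absolute constant. For all $\bar y$ in a subset of $Y_0$ of relative measure at least $2/3$, there is an $R\times R$ matrix polynomial $\Psi$ of degree at most $RD$ such that

$$\tfrac14G(y)^{-1}\preceq\Psi(y)\Psi(y)^T\preceq\tfrac94G(y)^{-1}\qquad\text{for }|y-\bar y|\le\rho.$$

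*Proof:* See Appendix V. □

*Theorem 1:* For the functional (9), with $q=754$ and $u(\pm1)=0$, there is $c>0$ such that

$$\sigma(\varepsilon)\ge c\,\varepsilon^{-1/750}\qquad\text{for }0<\varepsilon<1.$$

*Proof:* We may assume that $\varepsilon$ is small. By (13), it suffices to prove $R\gtrsim\delta^{-1/25}$. Fix $U$ as in Lemma 4 and omit it from the notation.

*Step 1: a rational majorant for $A$.* Integrate $C$ over the zeros in (11), and set

$$G_0(y):=\int_\Omega\operatorname*{avg}_\zeta\ C\big(p,\ b_0+\delta\,a_\delta(p-p_0)\zeta\big)\,\mathrm dp,\qquad y\in Y.\tag{17}$$

Then $G_0\succeq0$, and (16) gives $\operatorname{tr}(A(y)G_0(y))\lesssim\eta$.

The variable $y$ enters (17) only through the second argument of $C$, which is affine in $y$ and has norm at most $10$. Replacing $C$ by $\tilde C$ therefore gives a polynomial in $y$ within $O(\eta)$ of $G_0$, however irregular $C$ may be in $p$. Adding a constant multiple of $\eta I$, we obtain a matrix polynomial $G$ of degree at most $D$ with

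$$G_0+\eta I\preceq G\preceq G_0+O(\eta)I\qquad\text{on }Y.$$

By (14), $\operatorname{tr}(AG)\lesssim R\eta$. Put $Z:=\eta G^{-1}$. Since $A\preceq\operatorname{tr}(AG)\,G^{-1}$, we have on $Y$

$$0\prec Z\preceq I,\qquad A\preceq O(R)\,Z,\qquad\operatorname{tr}(ZG_0)\le R\eta.\tag{18}$$

*Step 2: choice of a base point.* For $\bar y=(\bar p,\bar b)\in Y_0$ and $\bar y-(z,\beta)\in Y$, define

$$\varphi_{\bar y}(z,\beta):=\operatorname{tr}\big(Z(\bar p-z,\bar b-\beta)\,C(\bar p,\bar b)\big).$$

Since $|\bar b|<1/2$, relations (16) and (18) give

$$0\le\varphi_{\bar y}\lesssim1,\qquad Q_\delta(z,\beta)\lesssim R\,\varphi_{\bar y}(z,\beta)+\eta.\tag{19}$$

For fixed $\zeta$, the substitution

$$(\bar p,\bar b,z)\mapsto(p,p_0,b_0)=\big(\bar p,\ \bar p-z,\ \bar b-\delta a_\delta(z)\zeta\big)$$

is injective, preserves measure, and maps $Y_0\times[-1,1]^2$ into $\Omega\times Y$. Hence

$$\int_{Y_0}\int_{[-1,1]^2}\operatorname*{avg}_\zeta\ \varphi_{\bar y}\big(z,\delta a_\delta(z)\zeta\big)\,\mathrm dz\,\mathrm d\bar y\le\int_Y\operatorname{tr}(ZG_0)\,\mathrm dy\lesssim R\eta.$$

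By Markov's inequality, the inner integral is $O(R\eta)$ on at least two thirds of $Y_0$. Fix such a point $\bar y$ at which Lemma 5 also applies, and write $\varphi=\varphi_{\bar y}$. Restricting the inner integral to $[-\delta,\delta]^2$ and rescaling gives

$$\operatorname*{avg}_{z,\zeta}\ \varphi\big(\delta z,\delta^2a_1(z)\zeta\big)\lesssim R\eta\delta^{-2}=R\delta^8.\tag{20}$$

*Step 3: Taylor expansion.* If $\delta>\rho/4$, then $R^3D^2\gtrsim\delta^{-1}$. In that case $R\gtrsim\delta^{-8/27}$ and we are done. So assume $\delta\le\rho/4$, and consider the matrix polynomial

$$w(z,\beta):=\sqrt\eta\ C(\bar p,\bar b)^{1/2}\,\Psi(\bar p-z,\bar b-\beta).$$

Its degree is at most $RD$. On the ball of radius $\rho$ about the origin, Lemma 5 gives

$$\tfrac14\varphi\le|w|^2\le\tfrac94\varphi\lesssim1.\tag{21}$$

Bernstein's inequality states that $|f'(0)|\le n\max_{[-1,1]}|f|$ for a real polynomial $f$ of degree at most $n$. Apply it up to three times, on segments of half-length $\rho/6$, to the inner products of $w$ with matrices of unit norm. On the ball of radius $\rho/2$, the derivatives of $w$ of order $j\le3$ then have norm $O(\lambda^j)$, where

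$$\lambda:=RD/\rho=R^4D^3/c_0.$$

For $z\in[-1,1]^2$ and $|\beta|\le2$, the point $(\delta z,\delta^2\beta)$ lies in that ball. Expand $w$ to first order in $\beta$, and then expand the coefficient of $\beta$ to first order in $z$. This gives

$$w(\delta z,\delta^2\beta)=w(\delta z,0)+W(z)\beta+O(\lambda^3\delta^4),\tag{22}$$

where $W(z)$ is a real-linear map that depends affinely on $z$.

*Step 4: rigidity.* Substitute $\beta=a_1(z)\zeta$, which has norm at most $2$, into (22). Since $R\lesssim\lambda^6$, estimates (20) and (21) yield

$$\operatorname*{avg}_{z,\zeta}\big|w(\delta z,0)+W(z)\big(a_1(z)\zeta\big)\big|^2\lesssim\lambda^6\delta^8.$$

The cross term is odd in $\zeta$, so its average is zero. Lemma 1 now gives

$$\operatorname*{avg}_z|w(\delta z,0)|^2+|W_0|^2+|W_1|^2+|W_2|^2\lesssim\lambda^6\delta^8.$$

Using (22) and (21) again, this time for arbitrary $|\beta|\le1$, we find

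$$\operatorname*{avg}_{z,\beta}\ \varphi(\delta z,\delta^2\beta)\lesssim\lambda^6\delta^8.$$

Combined with (11) and (19), this shows that

$$\delta^6\lesssim\operatorname*{avg}_{z,\beta}\ Q_\delta(\delta z,\delta^2\beta)\lesssim R\lambda^6\delta^8+\delta^{10}.$$

Thus $R^{25}D^{18}\gtrsim\delta^{-2}$. Since $D^{18}\lesssim\delta^{-1}$, we conclude that $R\gtrsim\delta^{-1/25}$. □

*Remark 1:* The set $T'$ need not be an inner or an outer approximation, and its description may have arbitrary real coefficients. Any description of size $r$, whether built from Legendre series, SOS multipliers or other means, has Hausdorff error at least a constant times $r^{-750}$. The theorem concerns constraints that serve all cost vectors, as those of [1] do. It does not restrict methods that adapt the constraints to one cost vector.

*Remark 2:* The points $\gamma_P$ have $|S|\lesssim h^2=\varepsilon^{2/3}$, so the obstruction lies in the regime of weak diffusion. It is consistent with the rapid convergence reported in [1], where the examples have a fixed positive leading coefficient.

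## IV. SMALL RELAXATIONS FOR CONSTANT AND AFFINE COEFFICIENTS

We return to general $k$, $q$ and $\mathcal V$, and assume (3). The block $S$ may depend on $x$.

We use the following result of Dette and Studden [18]. A symmetric matrix polynomial of degree at most $2n$ is positive semidefinite on $[t_0,t_1]$ if and only if it equals $\Sigma_0(t)+(t-t_0)(t_1-t)\Sigma_1(t)$, where $\Sigma_0$ and $\Sigma_1$ are matrix sums of squares of degrees at most $2n$ and $2n-2$. For matrices of fixed order, this condition has an SDP description of size $O(n)$.

### A. Reduction to splines

Divide $[-1,1]$ into $N=2^J$ cells of length $\ell=2/N$. Let $H_N$ consist of the functions in $H$ that are polynomials of degree at most $2k-1$ on each cell. For a constant $\kappa$, put

$$\mathcal F_N\{u;\gamma\}:=\mathcal F\{u;\gamma\}-\kappa N^{-1}\|\mathcal D^ku\|_2^2.$$

*Lemma 6 (Splines):* There is $\kappa$, independent of $N$, such that $\gamma\in T$ whenever

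$$|\gamma|\le1,\qquad S(x;\gamma)\succeq\kappa N^{-1}I\quad\forall x\in[-1,1],\tag{23a}$$

$$\mathcal F_N\{w;\gamma\}\ge0\quad\forall w\in H_N.\tag{23b}$$

Conversely, for large $N$, each point of $T$ is within $O(1/N)$ of a point $\gamma$ that satisfies (23a) and

$$\mathcal F_N\{u;\gamma\}\ge N^{-1}\|\mathcal D^ku\|_2^2\qquad\forall u\in H.\tag{24}$$

*Proof:* See Appendix VI. □

Condition (23a) has bounded size, while (23b) is an LMI of size $O(N)$. We now compress the latter.

### B. Interval doubling

The construction is a convex form of cyclic reduction [19]. Repeated doubling also underlies the small conic approximations in [20], [21].

For $y,y'\in\mathbb R^{qk}$, consider the polynomial $w$ of degree at most $2k-1$ with $\mathcal D^{k-1}w(t)=y$ and $\mathcal D^{k-1}w(t+\ell)=y'$. Let $X_0(t)[y,y']$ be its contribution to $\mathcal F_N$ from the cell $[t,t+\ell]$. The matrix $X_0(t)$ is affine in $\gamma$ and has degree at most $d$ in $t$.

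Set $\ell_j=2^j\ell$ and $I_j=[-1,1-\ell_j]$. For $1\le j\le J$, introduce an unknown symmetric $2qk\times2qk$ matrix function $X_j$ on $I_j$. We require that

$$X_j(t)[y,y']+X_j(t+\ell_j)[y',y'']\ge X_{j+1}(t)[y,y'']\tag{25a}$$

for all $0\le j<J$, $t\in I_{j+1}$ and $y,y',y''$, and that

$$X_J(-1)[y,y']\ge0\qquad\forall(y,y')\in\mathcal V.\tag{25b}$$

By induction, (25a) implies

$$X_j(t)[y_0,y_{2^j}]\le\sum_{i=0}^{2^j-1}X_0(t+i\ell)[y_i,y_{i+1}]$$

for all choices of the vectors $y_i$. Taking $j=J$ shows that (25) implies (23b). The next lemma shows that very simple functions $X_j$ suffice when $d\le1$.

*Lemma 7 (Doubling):* Let $N$ be large, and let $\gamma$ satisfy $|\gamma|\le1$ and (24).

1) If $d=0$, then (25) has a solution with constant $X_j$.
2) If $d=1$, then (25) has a solution in which each $X_j$ is piecewise polynomial, with $O(J)$ pieces of degree $O(J)$. The partitions and degree bounds do not depend on $\gamma$.

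*Proof:* See Appendix VII. □

*Theorem 2:* If (1) is strictly feasible, then (5) holds as $\varepsilon\to0$, with constants depending on the problem. The approximating sets can be chosen inside $T$.

*Proof:* Take $N$ of order $1/\varepsilon$. For $d\ge2$, use (23) and Lemma 6.

For $d\le1$, use (23a) and (25). The functions $X_j$ have the form given in Lemma 7, and their coefficients are auxiliary variables. By Lemmas 6 and 7, the resulting set is contained in $T$ and is within $O(1/N)$ of it.

If $d=0$, condition (25a) consists of $J$ LMIs of size $3qk$. If $d=1$, assign each breakpoint to one adjacent piece. For each $j$, the breakpoints of the three terms in (25a) divide $I_{j+1}$ into $O(J)$ intervals. Each interval requires an SDP constraint of size $O(J)$ by [18], and each breakpoint requires one LMI of size $3qk$. Summing over $j$ gives size $O(J^3)$. □

*Remark 3:* For example (7), Theorem 2 gives size $O(\log(1/\varepsilon))$, whereas the relaxation of [1] needs size at least of order $\varepsilon^{-1/6}$.

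## V. CONCLUSION

For strictly feasible quadratic integral inequalities on an interval, the worst-case size of an SDP approximating the feasible set changes between coefficient degrees one and two. Up to degree one it is polylogarithmic in $1/\varepsilon$, which can be exponentially smaller than the Legendre relaxation. From degree two onward it is polynomial, even with first derivatives only, Dirichlet conditions and an $x$-independent leading coefficient.

We have not optimized the constants, and the bound in Theorem 1 is an asymptotic one. The best exponent for (9) lies between $1/750$ and $1$. Our proof uses many dependent variables and lets $S$ become small. We do not know whether the obstruction persists for scalar inequalities, or for a fixed positive definite $S$ when the range of the parameters grows.

## APPENDIX I
## PROOF OF LEMMA 1

Both sides of (12) are sums over the $n$ output coordinates, so we may take $n=1$. By equivalence of norms in finite dimensions, it suffices to show that $W=0$ when the right-hand side vanishes.

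Write $W(z)\beta=\operatorname{Re}(g_1(z)\beta_1+g_2(z)\beta_2)$, where $g_1,g_2$ are affine with quaternion coefficients. Vanishing at $\beta=a_1(z)\zeta$ for all $z$ and $\zeta$ means that

$$g_1(z)(z_1+\mathsf i)+g_2(z)(z_2+\mathsf j)\equiv0.$$

The quadratic terms force $g_1=\alpha z_2+\alpha_1$ and $g_2=-\alpha z_1+\alpha_2$ for some $\alpha,\alpha_1,\alpha_2\in\mathbb H$. The linear terms give $\alpha_1=\alpha\mathsf j$ and $\alpha_2=-\alpha\mathsf i$. The constant term is then $\alpha(\mathsf j\mathsf i-\mathsf i\mathsf j)=0$. Hence $\alpha=0$ and $W=0$.

## APPENDIX II
## PROOF OF LEMMA 2

We use anti-Wick quantization [22], and verify the required properties directly. Write

$$P(x,\xi)=P_0(x)+\xi P_1(x)+\xi^2P_2.$$

Here $P_2$ is constant, $P_1$ is affine, and $P_0$ is quadratic with leading coefficient $P_3$. Identify $\mathbb R^q$ with $\mathbb C^{m+1}$, and define $\gamma_P$ by expanding

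$$\mathcal F\{u;\gamma_P\}=\int\Big[u^*\big(P_0(x)+\tfrac h2(P_2+P_3)\big)u+h\operatorname{Im}\big(u^*P_1(x)u'\big)+h^2u'^*P_2u'\Big]\mathrm dx\tag{26}$$

in real and imaginary parts. This has the form (9), and $|\gamma_P|\lesssim|P|$.

Suppose that $P\succeq0$. Extend $u\in H$ by zero, and set

$$g(x)=(\pi h)^{-1/4}e^{-x^2/(2h)},\qquad\psi_t(x)=g(x-t)u(x).$$

For each $t\in\mathbb R$, Plancherel's theorem and $P(t,\cdot)\succeq0$ give

$$\int\Big[\psi_t^*P_0(t)\psi_t+h\operatorname{Im}\big(\psi_t^*P_1(t)\psi_t'\big)+h^2\psi_t'^*P_2\psi_t'\Big]\mathrm dx\ge0.$$

Integrate over $t$, using that $u^*P_1(t)u$ is real and that

$$\int g^2=1,\qquad\int xg^2=\int gg'=0,\qquad\int x^2g^2=\frac h2,\qquad\int g'^2=\frac1{2h}.$$

The result is (26), which proves part 1.

Fix a smooth, real, even function $\chi$, supported in $[-1,1]$, with $\|\chi\|_2=1$. For $p=(x_0,\xi_0)\in\Omega$, let

$$u_{p,v}(x)=h^{-1/4}\chi\Big(\frac{x-x_0}{\sqrt h}\Big)e^{\mathrm i\xi_0x/h}\begin{bmatrix}1\\ v\end{bmatrix}.$$

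Its support lies in $(-1,1)$. Substitution in (26) gives

$$\mathcal F\{u_{p,v};\gamma_P\}=\Big(P(p)+h\big(\tfrac12+\|\chi'\|_2^2\big)P_2+h\big(\tfrac12+\|x\chi\|_2^2\big)P_3\Big)[1,v],$$

which proves part 2. Part 3 follows from $\|\mathcal D^1u_{p,v}\|_2^2\lesssim h^{-2}$.

## APPENDIX III
## PROOF OF LEMMA 3

Restrict $(\gamma,\nu)$ to the affine hull of $\{L\succeq0\}$. The kernel of $L$ at a relative interior point of this set is annihilated by $L$ throughout the hull. Removing it leaves an equivalent, strictly feasible LMI $\tilde L\succeq0$.

SDP duality now gives $f_j=\operatorname{tr}(\tilde B_j\tilde L)+c_j$ on the hull, with $\tilde B_j\succeq0$ and $c_j\ge0$. Take $B_j=\tilde B_j\oplus c_j$ and $A_\gamma=\tilde L(\gamma,\nu)\oplus1$, for any feasible $\nu$.

If all $B_j$ vanish, replace $A_\gamma$ by zero. Otherwise, compress all factors to the sum of the ranges of the $B_j$. Let $\bar B\succ0$ maximize the determinant over their convex hull. Differentiating $\log\det$ along the segment from $\bar B$ to $B_j$ gives $\operatorname{tr}(\bar B^{-1}B_j)\le R$. Replace the factors by

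$$R^{-1}\bar B^{-1/2}B_j\bar B^{-1/2}\qquad\text{and}\qquad R\,\bar B^{1/2}A_\gamma\bar B^{1/2}.$$

Their pairings are unchanged. The first has trace at most $1$, and the second has trace $R\operatorname{tr}(A_\gamma\bar B)\le R\max_jf_j(\gamma)$. Padding with zeros restores the order $R$.

## APPENDIX IV
## PROOF OF LEMMA 4

Taking Fourier transforms in the second argument gives $\hat C_U(p,\theta)=\hat B(p,U^T\theta)$. Since $|B|\le\operatorname{tr}B\le1$, both the supremum and the $L^2$ norm of $|\hat B(p,\cdot)|$ are $O(1)$, independently of $R$.

Let $\Lambda=\delta^{-1/18}$ and

$$e_U(p):=\int_{|\theta|>\Lambda}|\hat C_U(p,\theta)|\,\mathrm d\theta.$$

For uniformly random $U\in\mathcal U$, the vector $U^T\theta$ is uniform on the sphere of radius $|\theta|$ in $\mathbb R^m$. Polar coordinates and the Cauchy–Schwarz inequality give

$$\operatorname*{avg}_Ue_U(p)\lesssim\int_{|\xi|>\Lambda}|\hat B(p,\xi)|\,|\xi|^{8-m}\,\mathrm d\xi\lesssim\Lambda^{(16-m)/2}=\Lambda^{-180}=\eta.$$

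We can therefore fix $U$ with $\int_\Omega e_U\,\mathrm dp\lesssim\eta$. Define

$$\tilde C(p,b):=(2\pi)^{-8}\operatorname{Re}\int_{|\theta|\le\Lambda}\hat C_U(p,\theta)\sum_{j=0}^D\frac{(\mathrm i\,\theta\cdot b)^j}{j!}\,\mathrm d\theta.$$

For $|b|\le10$ and $|\theta|\le\Lambda$, the sum differs from $e^{\mathrm i\theta\cdot b}$ by at most $(10\Lambda)^{D+1}/(D+1)!\le2^{-D}$. Whenever $e_U(p)<\infty$, Fourier inversion holds for every $b$ because $C_U$ is continuous. Thus

$$\sup_{|b|\le10}|C_U(p,b)-\tilde C(p,b)|\lesssim e_U(p)+\Lambda^82^{-D}\lesssim e_U(p)+\eta.$$

Integration over $\Omega$ completes the proof.

## APPENDIX V
## PROOF OF LEMMA 5

Let $\Delta_i$ be the $i$th leading principal minor of $G$, with $\Delta_0=1$. Let $n_i$ be the last column of the adjugate of the leading $i\times i$ block, padded with zeros. These polynomials have degree at most $RD$, and $\Delta_i>0$ on $Y$. Repeated block inversion gives

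$$G^{-1}=\sum_{i=1}^R\frac{n_in_i^T}{\Delta_{i-1}\Delta_i}.$$

Take $\Psi$ with columns $n_i(y)/\sqrt{\Delta_{i-1}(\bar y)\Delta_i(\bar y)}$. It suffices to prove, for $\bar y$ in two thirds of $Y_0$, that

$$\Big|\frac{\Delta_i(y)}{\Delta_i(\bar y)}-1\Big|\le\frac12\qquad\text{for all }i\text{ and }|y-\bar y|\le\rho.\tag{27}$$

For $\tau>0$, call a pair $(\bar y,e)\in Y_0\times\mathbb B^{10}$ *bad* if some polynomial $t\mapsto\Delta_i(\bar y+te)$ has a complex zero with $|t|<\tau$. Fix $e\ne0$, and parametrize by arc length a line parallel to $e$ that meets $Y_0$. On this line the minors have at most $R^2D$ complex zeros in total. Every bad point is within $\tau$ of the real part of one of them.

By Fubini's theorem, the proportion of bad pairs is $O(\tau R^2D)$. It is at most $1/6$ if $\tau=c_1R^{-2}D^{-1}$, with $c_1$ a small absolute constant. Then, for $\bar y$ in at least two thirds of $Y_0$, at most half of the directions $e$ are bad.

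Fix such a point, and expand

$$\frac{\Delta_i(\bar y+te)}{\Delta_i(\bar y)}=1+\sum_{j\ge1}\alpha_j(e)t^j,$$

where $\alpha_j$ is a homogeneous polynomial of degree $j$. If $e$ is not bad, the left-hand side is a product of at most $RD$ factors $1-t/t_l$ with $|t_l|\ge\tau$. Hence $|\alpha_j(e)|\le(RD/\tau)^j$.

The Brudnyi–Ganzburg inequality [23] states that, for a real polynomial $f$ of degree at most $j$ and a subset $E$ of positive measure of a convex body $V\subset\mathbb R^n$,

$$\sup_V|f|\le\Big(\frac{4n\operatorname{vol}V}{\operatorname{vol}E}\Big)^j\sup_E|f|.$$

It follows that $|\alpha_j|\le(80RD/\tau)^j$ on all of $\mathbb B^{10}$. Take $\rho=\tau/(240RD)$, which has the required form. The left-hand side of (27) is then at most $\sum_{j\ge1}3^{-j}=1/2$.

## APPENDIX VI
## PROOF OF LEMMA 6

Given $u\in H$, let $w\in H_N$ match $\mathcal D^{k-1}u$ at the nodes, and set $e=u-w$. Poincaré's inequality on each cell gives $\|\mathcal D^{k-1}e\|_2\lesssim\ell\|e^{(k)}\|_2$. Integration by parts shows that $e^{(k)}$ is orthogonal, on each cell, to polynomials of degree less than $k$. We claim that, uniformly for $|\gamma|\le1$,

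$$\Big|\mathcal F\{u;\gamma\}-\mathcal F\{w;\gamma\}-\int_{-1}^1(e^{(k)})^TSe^{(k)}\mathrm dx\Big|\le\frac\kappa N\big(\|\mathcal D^kw\|_2^2+\|e^{(k)}\|_2^2\big).\tag{28}$$

Terms containing a derivative of $e$ of order less than $k$ are bounded by Poincaré's inequality. The remaining terms have the form $\int(e^{(k)})^TF_{kj}w^{(j)}$, where $F_{kj}$ is a block of $F$. If $j<k$, subtract the cell mean of $F_{kj}w^{(j)}$. If $j=k$, subtract $S(x_i;\gamma)w^{(k)}$, where $x_i$ is an endpoint of the cell. By orthogonality neither operation changes the integral, and the remaining factor has $L^2$ norm $O(\ell)\|\mathcal D^kw\|_2$. This proves (28), which together with (23) gives $\gamma\in T$.

Conversely, let $\tilde\gamma\in T$ and $\vartheta=(\kappa+1)/(\mu N)\le1$. The point $\gamma=(1-\vartheta)\tilde\gamma+\vartheta\gamma^\circ$ lies in the unit ball, is within $2\vartheta$ of $\tilde\gamma$, and satisfies (24) by (3). Test (24) with $u=\chi(x)\cos(\xi x)v$, where $\chi$ is smooth and compactly supported and $v\in\mathbb R^q$. Dividing by $\xi^{2k}$ and letting $\xi\to\infty$ gives the bound on $S$ in (23a).

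## APPENDIX VII
## PROOF OF LEMMA 7

Put $\theta=N^{-3}$ and $\Phi_0=X_0$. For $n=2^j$, define recursively

$$\begin{aligned}\Phi_{j+1}(t)[y_0,\dots,y_{2n}]:={}&\Phi_j(t)[y_0,\dots,y_n]+\Phi_j(t+\ell_j)[y_n,\dots,y_{2n}]\\&-2\theta\big(|y_0|^2+|y_n|^2+|y_{2n}|^2\big).\end{aligned}$$

Thus $\Phi_j(t)$ is the contribution to $\mathcal F_N$ of the spline $w$ on $[t,t+\ell_j]$ with nodal data $y_i$, less a penalty of at most $4J\theta\sum_i|y_i|^2$.

Suppose that $t\in I_j$ and $y_0=y_n=0$, or that $j=J$, $t=-1$ and $(y_0,y_N)\in\mathcal V$. Then $w$ belongs to $H$, after extension by zero in the first case. Sobolev's inequality gives $\sum_i|y_i|^2\lesssim N\|\mathcal D^kw\|_2^2$. By (24), for some $c>0$ and all large $N$,

$$\Phi_j(t)[y_0,\dots,y_n]\ge(cN^{-2}-4J\theta)\sum_i|y_i|^2\ge\theta\sum_i|y_i|^2.\tag{29}$$

In particular, the block of $\Phi_j(t)$ belonging to the interior nodes is at least $\theta I$ on $I_j$. Let $M_j(t)$ be the Schur complement obtained by minimizing over these nodes, with $M_0=X_0$. The recursion gives

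$$M_j(t)[y,y']+M_j(t+\ell_j)[y',y'']-M_{j+1}(t)[y,y'']\ge2\theta\big(|y|^2+|y'|^2+|y''|^2\big).$$

Also, (29) gives $M_J(-1)\succeq\theta I$ on $\mathcal V$. Consequently, any symmetric functions with $|X_j-M_j|\le\theta$ on $I_j$ satisfy (25). If $d=0$, the matrices $M_j$ are constant, which proves part 1.

Let $d=1$. Since $I_J$ is a point, take $X_J=M_J(-1)$, and consider $1\le j<J$. The matrix $\Phi_j(t)$ is affine in $t$. Its coefficients are real and symmetric, with norm at most $N^a$ for a fixed $a$, since the derivatives of the Hermite basis functions are bounded by powers of $N$. Its interior block is therefore at least $\theta I/2$ on the interval $I_j'$ obtained by extending $I_j$ by $\theta N^{-a}/2$ at each end.

For complex $t$, the Hermitian part of this block equals its value at $\operatorname{Re}t$. This is where affine dependence on $x$ is used. The inverse of the block thus has operator norm at most $2/\theta$ whenever $\operatorname{Re}t\in I_j'$. It follows that $M_j$ is analytic and bounded by $N^{O(1)}$ on the rectangle

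$$\operatorname{Re}t\in I_j',\qquad|\operatorname{Im}t|\le3.$$

Partition $I_j$ geometrically toward its endpoints into $O(J)$ intervals, each no longer than its distance from the ends of $I_j'$. For an interval of length $\ell'$, the disc of radius $3\ell'/2$ about its midpoint lies in the rectangle. By Cauchy's estimates, the Taylor polynomial of $M_j$ of degree $l$ at the midpoint has error at most $N^{O(1)}3^{-l}$ on the interval. This is at most $\theta$ for some $l=O(J)$. All bounds are uniform in $\gamma$, which proves part 2.
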